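\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cP}{{\cal P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Reliable Inference of Bayesian Networks in Total Variation\\
is Hard Even for a Given Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the joint measure of $n$ binary variables has total
variation distance $\eta$ from the Bayesian networks on a given graph
of small in-degree. Since these networks have small VC dimension,
linearly many samples determine the measure up to an error of about
$3\eta$. Maximum likelihood is efficient, but may turn $\eta$ into
$n\eta$.

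We show that a loss of this kind is forced by efficiency, although
the graph is known, has in-degree two, and all variables are observed.
Every estimator that uses polynomially many statistical queries of
inverse polynomial tolerance loses a factor $n^c$ for some $c>0$.
The known lower bounds of this type were logarithmic.

If sparse noisy parity equations are pseudorandom, no polynomial time
algorithm achieves the error $\eta^{1-o(1)}$. Under a stronger form of
this assumption every such algorithm loses a factor
$n^{c/\log\log n}$. The estimate need not be a Bayesian network: it may
be any model that can be sampled or evaluated.
\end{abstract}

\section{Bayesian networks as approximate descriptions}
\label{Intro}

A Bayesian network describes a joint measure of many random variables
by a few small tables. We consider binary variables $X_1,\dots,X_n$ and
write $\Omega$ for the set of their $2^n$ joint values.

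\begin{definition}
Let $G$ be a directed acyclic graph with nodes $X_1,\dots,X_n$. Then
$\cP_G$ consists of the measures of the form
\[
\tilde P(x_1,\dots,x_n)=\prod_{i=1}^n \tilde P(x_i\,|\,{\bf p}_i)\,,
\]
where ${\bf p}_i$ lists the values of the parents of $X_i$. The
in-degree of $G$ is the largest number of parents of a node.
\end{definition}

Real data rarely follow such a law exactly. Janzing and Herrmann (2003)
therefore asked for inference that is both \emph{reliable}, in the
sense that its guarantee needs no assumption on the true measure, and
\emph{efficient}. They bounded the VC dimension of $\cP_G$ and noted
that, for a given graph, the fit with smallest logarithmic risk is
found by convex optimization. The search for the best graph is NP-hard
(Chickering, 1996). One might expect this search to be the only
computational obstacle. We show that there is another one as soon as
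reliability refers to the probabilities that the estimate assigns to
events.

Efficient estimation with a guarantee of this kind is the subject of
algorithmic robust statistics (Diakonikolas et al., 2016). Cheng et
al.\ (2018) and Cheng and Lin (2021) learn a network on a given graph
from data of which a fraction $\eta$ is corrupted. Their error is
$O(\eta\sqrt{\log(1/\eta)})$, provided that the transition
probabilities are bounded away from $0$ and $1$ and that no
configuration of the parents of a node is rare. Diakonikolas, Kane and
Sun (2022) showed that statistical query algorithms cannot avoid the
factor $\sqrt{\log(1/\eta)}$, already for product measures. These
results leave room for an efficient method that loses only logarithmic
factors on every sparse network. We exclude such a method.

The closest lower bound is due to Rohatgi et al.\ (2025). Assuming
subexponential hardness of noisy parities, they obtain an almost
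polynomial loss in Hellinger distance for autoregressive linear models.
In those models a transition probability depends on a weighted sum of
many features of the past. In our networks it is an entry of a table
with at most two parents, and it can be read off from clean data by
counting.

Section~\ref{Crit} defines the criterion by which estimates are judged.
Section~\ref{VC} recalls what can be achieved with and without regard
to running time. In Section~\ref{Par} we show that a suitable vector
of short conjunctions is close to a vector composed of long parities.
Section~\ref{Graph} turns this into a network whose tables can be
concealed by a small perturbation of the measure. The lower bounds
follow in Section~\ref{SQ} for statistical queries and in
Section~\ref{Poly} for arbitrary algorithms.

\section{Criterion for the error of an estimated measure}
\label{Crit}

The largest error that a measure $Q$ makes on the probability of an
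event is the total variation distance
\[
\dist(P,Q):=\frac12\sum_{{\bf x}\in\Omega}|P({\bf x})-Q({\bf x})|\,.
\]
The true measure $P$ is arbitrary. Its misfit to the graph is
\[
\opt_G(P):=\inf_{\tilde P\in\cP_G}\dist(P,\tilde P)\,.
\]
Minimizing the logarithmic risk does not keep the error near the
misfit. Let $G$ have no arrows, and let $P$ give probability $1-\eta$ to
$(0,\dots,0)$ and $\eta$ to $(1,\dots,1)$. Then $\opt_G(P)\le\eta$. The
minimizer of the risk makes the variables independent with mean $\eta$.
Its distance from $P$ is at least $1-\eta-(1-\eta)^n$, which is about
$n\eta$ for small $\eta$.

\begin{definition}\label{Est}
An estimator receives a graph $G$ with $n$ nodes and in-degree at most
two, has access to an unknown measure $P$, and returns a measure $Q$ on
$\Omega$. It \emph{achieves the factor} $C(n)$ if, for all $G$ and $P$,
\[
\dist(P,Q)\le C(n)\,\opt_G(P)+1/n
\]
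with probability at least $2/3$. It \emph{achieves the exponent} $1-c$
if the same holds with the bound $K\,\opt_G(P)^{1-c}+1/n$ for some
constant $K$.
\end{definition}

The term $1/n$ only saves a parameter. A method that reaches every
additive accuracy $\epsilon$ at a cost polynomial in $n$ and
$1/\epsilon$ yields an estimator whose cost is polynomial in $n$.

We do not require $Q\in\cP_G$. When running time is counted, $Q$ is
returned as a circuit that either generates a sample of $Q$ from random
bits or computes $Q({\bf x})$ from ${\bf x}$. These are the
\emph{generators} and \emph{evaluators} of Kearns et al.\ (1994). They
cover networks on other graphs, networks with hidden nodes, mixtures
and neural generative models.

\section{What statistical learning theory guarantees}
\label{VC}

The two statements of this section are standard. They mark the range in
which the best factor must lie.

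\begin{theorem}\label{Three}
Let $G$ have in-degree at most two. From $l$ samples of any measure $P$
one can determine $Q\in\cP_G$ such that, with probability at least
$2/3$,
\[
\dist(P,Q)\le 3\,\opt_G(P)+O(\sqrt{n/l})\,.
\]
\end{theorem}

\begin{proof}
As observed by Janzing and Herrmann (2003), the logarithms of the
strictly positive members of $\cP_G$ lie in one vector space, here of
dimension at most $8n$. Hence the events $\{\tilde P>\tilde P'\}$ defined
by pairs of such members have VC dimension at most $8n$. The strictly
positive members are dense in $\cP_G$. The claim is now the bound for
the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi,
2001).
\end{proof}

The minimum distance estimate comes with no efficient algorithm.
Counting relative frequencies is efficient and gives the following.

\begin{theorem}\label{Linear}
Let $P_i$ be the marginal of $P$ on $X_i$ and its parents, and let $H_i$
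be a measure with $\dist(P_i,H_i)\le 1/(2n^2)$. Let $Q\in\cP_G$ take its
transition probabilities from $H_1,\dots,H_n$. Then
$\dist(P,Q)\le(2n+1)\opt_G(P)+1/n$.
\end{theorem}

\begin{proof}
Let $\tilde P\in\cP_G$. Generate samples of $\tilde P$ and $Q$ node by
node, coupled optimally as long as they agree. The first disagreement
occurs at $X_i$ with probability at most
\[
\sum_{{\bf p}_i}\tilde P({\bf p}_i)\,
\dist\big(\tilde P(\cdot|{\bf p}_i),H_i(\cdot|{\bf p}_i)\big)
\le 2\,\dist(\tilde P_i,H_i)\le 2\,\dist(\tilde P,P)+1/n^2\,.
\]
Sum over $i$ and use the triangle inequality.
\end{proof}

We will see that for efficient estimators a power of $n$, as in
Theorem~\ref{Linear}, is essentially unavoidable.

\section{Short conjunctions that imitate long parities}
\label{Par}

The idea is as follows. Let a few hidden table entries carry a small
bias. A typical sample uses about one of them, but a rare sample uses
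$t\gg1$. Altering the law of these rare samples shifts $t$ statistics
at once, and the cost in total variation grows only like $\sqrt t$. A
cheap alteration can therefore cancel all low order traces of the bias.
The square root enters below as the Euclidean norm $\|\cdot\|$.

For a vector $\omega$ of independent uniform signs and a set $U$ of
positions, write $\chi_U(\omega):=\prod_{p\in U}\omega_p$ and
$\hat g(U):=\E[g\chi_U]$. A vector-valued function of $\omega$ has
\emph{order at least $d$} if each of its coordinates $g$ satisfies
$\hat g(U)=0$ whenever $|U|<d$.

Let $b\ge24$ be a multiple of $4$, and put
\[
T:=2^b\,,\qquad D:=2^{b/4-5}\,.
\]
It will be essential that $D/b$ tends to infinity with $b$. Divide $Tb$
signs into $T$ blocks of length $b$. Let $z_t$ be $1$ if all signs of
block $t$ are positive and $0$ otherwise, and let $z:=(z_1,\dots,z_T)$.

\begin{lemma}\label{Base}
We have $1/2\le\E\|z\|\le1$. There is a decomposition $z=h+e$ into
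functions with values in $\mathbb Q^T$ such that $h$ has order at least
$D$ and $\E\|e\|\le2^{-9}$.
\end{lemma}

\begin{proof}
Let $\mu_q$ be the law of $T$ independent bits with mean $q$. The law of
$z$ is $\mu_{q_0}$ with $q_0:=1/T$. Hence
$\E\|z\|\ge1-(1-1/T)^T\ge1/2$ and $\E\|z\|\le(\E\|z\|^2)^{1/2}=1$.

For $i=1,\dots,D$ let $q_i:=i^2/D^2$ and
\[
\lambda_i:=\prod_{1\le j\le D,\ j\ne i}\frac{q_j-q_0}{q_j-q_i}\,.
\]
By Lagrange interpolation, every polynomial $\rho$ of degree less than
$D$ satisfies $\rho(q_0)=\sum_{i=1}^D\lambda_i\rho(q_i)$. Since
$0<q_0\le q_1$,
\[
|\lambda_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}
=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2\,.
\]
Define
\[
e:=z\,\sum_{i=1}^D\lambda_i\,\frac{q_0}{q_i}\,
\frac{\mu_{q_i}(z)}{\mu_{q_0}(z)}\,,\qquad h:=z-e\,.
\]
Under $\mu_q$ the mean of $\|z\|$ is at most $\sqrt{qT}$. Therefore
\[
\E\|e\|\le\sum_{i=1}^D\frac{2q_0}{q_i}\sqrt{q_iT}
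=\frac{2}{\sqrt T}\sum_{i=1}^D\frac Di\le\frac{2D^2}{\sqrt T}=2^{-9}\,.
\]

Now let $|U|<D$. The blocks are independent, so $g(z):=\E[\chi_U\,|\,z]$
depends on fewer than $D$ coordinates of $z$. For fixed $t$ the function
\[
\rho(q):=q^{-1}\E_{\mu_q}[z_tg]=\E_{\mu_q}[g\,|\,z_t=1]
\]
is thus a polynomial of degree less than $D$. We obtain
\[
\E[e_t\chi_U]=\E_{\mu_{q_0}}[e_tg]
=q_0\sum_{i=1}^D\lambda_i\rho(q_i)=q_0\,\rho(q_0)=\E[z_t\chi_U]\,.
\]
Hence $\hat h_t(U)=0$.
\end{proof}

The interpolation at squares is borrowed from the dual polynomial for
the OR function (\v Spalek, 2008). We amplify the lemma by a tensor
power, in the spirit of direct product theorems for polynomial
approximation (Sherstov, 2012). For an integer $r\ge7$ put
\[
m:=Tbr\,,\qquad w:=br\,,\qquad J:=T^r=2^w\,,\qquad d:=Dr/2\,.
\]
Divide $\omega\in\{\pm1\}^m$ into $r$ parts $\omega^1,\dots,\omega^r$ of
length $Tb$, and let
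\[
f(\omega):=z(\omega^1)\otimes\dots\otimes z(\omega^r)\in\{0,1\}^J\,.
\]
Each coordinate $f_j$ is the indicator that all signs in a certain set
$B_j$ of $w$ positions are positive.

\begin{lemma}\label{Tensor}
We have $2^{-r}\le\E\|f\|\le1$. There is a function
$\phi:\{\pm1\}^m\to\mathbb Q^J$ of order at least $d$ with
\[
\E\|f-\phi\|\le8^{-r}\qquad\text{and}\qquad
W:=\sum_{j,U}|\hat\phi_j(U)|\le2^{2m}\,.
\]
\end{lemma}

\begin{proof}
The Euclidean norm is multiplicative on tensor products and the $r$
parts are independent. This gives the first claim.

Substitute $z=h+e$ in each factor and expand. Let $\phi$ be the sum of
the terms with at least $r/2$ factors $h$. Orders add up over disjoint
sets of positions, so $\phi$ has order at least $d$. Every other term
has more than $r/2$ factors $e$. Since $\E\|h\|\le2$, its mean norm is at
most $(2\cdot2^{-9})^{r/2}=16^{-r}$. There are at most $2^r$ such terms,
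which proves the bound on $\E\|f-\phi\|$.

Finally $|\hat\phi_j(U)|\le\E\|\phi\|\le2$, so
$W\le2^{m+w+1}\le2^{2m}$.
\end{proof}

\section{A graph and the measures associated with it}
\label{Graph}

Let $N=2^\nu$ with $\nu\ge4T$, and put $L:=w(\nu+1)$. The graph $G$
depends only on $b$, $r$ and $N$. It has three kinds of nodes.

\begin{itemize}
\item {\bf Roots.} For each position $p\le m$ there are $\nu$ nodes that
encode an index $I_p\in\{1,\dots,N\}$, and one node that encodes a sign
$S_p$. We write $R$ for the list of all roots, and $R_j$ for the $L$
roots that belong to the positions in $B_j$.

\item {\bf Gates.} For each $j\le J$ and each $u\in\{0,1\}^L$ there is a
balanced binary tree of $L-1$ new nodes on top of the $L$ roots $R_j$.
Each of these nodes has two parents. It will indicate whether the roots
below it agree with $u$. The last one, $A_{j,u}$, thus indicates the
event $R_j=u$.

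\item {\bf Leaves.} For each pair $(j,u)$ there is a sign $Y_{j,u}$ whose
only parent is $A_{j,u}$.
\end{itemize}

The number of nodes is $n=TL+J2^LL\le 2L\,4^wN^w$. Since $2L$ and $4^w$
are both at most $N^{w/2}$,
\begin{equation}\label{Size}
N^w\le n\le N^{2w}\,.
\end{equation}
The graph has in-degree two and depth $O(\log\log n)$.

On all of $\Omega$ we write $Y_j:=Y_{j,R_j}$ for the leaf addressed by
$R_j$. Let $P_0\in\cP_G$ be the measure under which roots and leaves are
independent fair coins and the gates compute the indicators above.
Under $P_0$ the variables $R,Y_1,\dots,Y_J$ are independent and uniform.
From now on $\E$ refers to $P_0$.

A \emph{secret} is a list $\sigma=(\sigma_1,\dots,\sigma_m)$ of functions
$\sigma_p:\{1,\dots,N\}\to\{\pm1\}$. It determines the signs
\[
\omega_p:=S_p\,\sigma_p(I_p)\,,
\]
which are independent and uniform under $P_0$. This way of hiding a
local pattern is familiar from planted constraint satisfaction (Feldman,
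Perkins and Vempala, 2015). With $s:=2^{-3m}$ define
\[
\tilde P_\sigma:=P_0\cdot\prod_{j\le J}\big(1+s f_j(\omega)Y_j\big)\,,
\qquad
P_\sigma:=P_0\cdot\Big(1+s\sum_{j\le J}\phi_j(\omega)Y_j\Big)\,.
\]

The measure $\tilde P_\sigma$ belongs to $\cP_G$. Indeed, for fixed
$\sigma$ the value $f_j(\omega)$ is a function $F_j(R_j)$. We obtain
$\tilde P_\sigma$ by giving $Y_{j,u}$ the mean $sF_j(u)$ if $A_{j,u}=1$ and
the mean $0$ otherwise.

The measure $P_\sigma$ will be the source of the data. The perturbation
$s\sum_j\phi_jY_j$ has mean zero and absolute value at most $sW\le1$.
Hence $P_\sigma$ is a probability measure, and $P_\sigma\le2P_0$.

\begin{lemma}\label{Dist}
Let $\eta:=s\,8^{-r}$ and $\theta:=4^r\eta/40$. Then
$\eta\ge2^{-4m}\ge1/n$, and for every secret
\[
\opt_G(P_\sigma)\le\eta\,,\qquad \dist(P_\sigma,P_0)\ge10\,\theta\,.
\]
\end{lemma}

\begin{proof}
We have $\eta=2^{-3m-3r}\ge2^{-4m}$, and $2^{4m}=2^{4Tw}\le N^w\le n$.

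For $v\in\R^J$ the sum $Z:=\sum_jv_jY_j$ has $\E Z^2=\|v\|^2$ and
$\E Z^4\le3\|v\|^4$. H\"older's inequality gives
\begin{equation}\label{Khin}
\|v\|/\sqrt3\le\E|Z|\le\|v\|\,.
\end{equation}
Expand the product in $\tilde P_\sigma$. Given $R$, the terms of degree at
least two in the $Y_j$ are orthogonal. The second moment of their sum
is at most $\sum_{i\ge2}(s^2J)^i/i!\le(s^2J)^2$. Moreover
$sJ\le8^{-r}$. Together with (\ref{Khin}) and Lemma~\ref{Tensor} this
yields
\[
2\,\dist(P_\sigma,\tilde P_\sigma)\le s\,\E\|f-\phi\|+s^2J\le2\eta\,.
\]
The other half of (\ref{Khin}) gives
\[
2\,\dist(P_\sigma,P_0)=s\,\E\Big|\sum_j\phi_j(\omega)Y_j\Big|
\ge\frac{s\,(2^{-r}-8^{-r})}{\sqrt3}\ge\frac{s\,2^{-r}}2=20\,\theta\,.
\qedhere
\]
\end{proof}

Call an estimator \emph{accurate for $G$} if, for $P=P_0$ and for every
$P=P_\sigma$, it returns $Q$ with $\dist(P,Q)\le\theta$ with probability
at least $2/3$.

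\begin{lemma}\label{Acc}
An estimator is accurate for $G$ if it achieves a factor $C(n)\le2^r$.
It is also accurate if it achieves the exponent $1-1/(8Tb)$ with a
constant $K\le2^{r/2}$.
\end{lemma}

\begin{proof}
All the measures in question have misfit at most $\eta$, and
$1/n\le\eta$. Furthermore $\eta^{-1/(8Tb)}\le2^{4m/(8Tb)}=2^{r/2}$. In
both cases the error bound is therefore at most $(2^r+1)\eta$. This is
at most $\theta$ because $r\ge7$.
\end{proof}

The size of the graph is governed by $N^w$, whereas $P_\sigma$ differs
from $P_0$ only through parities of at least $d$ secret signs. The ratio
$d/w=D/(2b)$ is at our disposal. Given a number $a\ge1$, we fix $b$ for
the rest of the paper such that
\begin{equation}\label{Choice}
D\ge1000\,ab\,.
\end{equation}

\section{Lower bound for statistical queries}
\label{SQ}

A \emph{statistical query} (Kearns, 1998) is a function
$g:\Omega\to[-1,1]$. It is answered by a number that differs from the
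mean of $g$ under $P$ by at most a given \emph{tolerance}. Queries may be
chosen adaptively, and the estimator must work for all admissible
answers. The model includes the method of Theorem~\ref{Linear}, methods
of moments, and the usual first order methods for minimizing a convex
risk (Feldman, Guzm\'an and Vempala, 2017).

\begin{theorem}\label{MainSQ}
For every $a\ge1$ there is $c>0$ such that no estimator that makes at
most $n^a$ statistical queries of tolerance $n^{-a}$ achieves the factor
$n^c$ or the exponent $1-c$. This holds without any restriction on its
running time or on the form of its output.
\end{theorem}

\begin{proof}
Let $c:=1/(8Tb)$ and $\nu:=4T$. By (\ref{Size}) we have
$n\le2^{8Tbr}$, so $n^c\le2^r$. By Lemma~\ref{Acc}, an estimator with
either guarantee is accurate for $G$ once $r$ is large. We show that
this is impossible.

Choose all $mN$ signs of the secret independently and uniformly. Under
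$P_\sigma$ the mean of a fixed query $g$ exceeds $\E g$ by
\[
\delta_g(\sigma)=s\sum_{j,U}\hat\phi_j(U)\,\E[g\,Y_j\,\chi_U(\omega)]\,.
\]
Conditioning on the indices $(I_p)_{p\in U}$, we can write
\[
\E[g\,Y_j\,\chi_U(\omega)]
=N^{-|U|}\sum_{{\bf i}\in\{1,\dots,N\}^U}\gamma({\bf i})
\prod_{p\in U}\sigma_p(i_p)\,,
\]
where the numbers $\gamma({\bf i})\in[-1,1]$ do not depend on $\sigma$.
The $N^{|U|}$ products are orthonormal functions of $\sigma$. The whole
expression thus has $L^2$ norm at most $N^{-|U|/2}$. Only sets with
$|U|\ge d$ occur, and $sW\le1$. Hence $\delta_g$ has $L^2$ norm at most
$N^{-d/2}$. By (\ref{Size}) and (\ref{Choice}) we have $N^d\ge n^{250a}$,
so
\[
\Pr_\sigma\big[\,|\delta_g(\sigma)|>n^{-a}\big]\le n^{-248a}\,.
\]

Answer each query by $\E g$ whenever this is admissible. Fix the random
bits of the estimator. Its run on $P_0$ then consists of at most $n^a$
queries, which do not depend on $\sigma$. Except with probability
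$n^{-247a}$ over $\sigma$, the run on $P_\sigma$ is identical. The run on
$P_0$ ends within $\theta$ of $P_0$ with probability at least $2/3$. By
Lemma~\ref{Dist}, such an output is not within $\theta$ of any
$P_\sigma$. The probability of success on $P_\sigma$, averaged over
$\sigma$, is therefore at most $1/3+n^{-247a}<2/3$.
\end{proof}

\section{Lower bound for arbitrary algorithms}
\label{Poly}

For general algorithms an assumption is needed. Let
$\tau:\{1,\dots,N\}\to\{\pm1\}$. An \emph{equation of length $k$ and bias
$\beta$} consists of independent uniform indices $i_1,\dots,i_k$ and a
sign $y$ whose conditional mean is $\beta\,\tau(i_1)\cdots\tau(i_k)$. For
$\beta=1/2$ this is a parity that is wrong with probability $1/4$. For
$\beta=0$ it is pure noise.

\begin{definition}
Let $N$ run through the powers of two, and let $k=k(N)$ be even. We say
that \emph{equations of length $k$ are pseudorandom} if no randomized
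algorithm with running time $N^{O(k)}$ has the following property. Given
$\lceil N^{k/4}\rceil$ independent equations for a uniformly random
$\tau$, its probabilities of acceptance for $\beta=1/2$ and for $\beta=0$
differ by at least $1/4$ for all large $N$.
\end{definition}

For constant $k$ this is a form of the sparse noisy parity assumption,
which goes back to Feige (2002) and Alekhnovich (2003). Daniely (2016)
used a related assumption for agnostic learning of halfspaces. The known
polynomial time algorithms need about $N^{k/2}$ equations (Allen,
O'Donnell and Witmer, 2015), and there are corresponding lower bounds
for sum-of-squares proofs (Kothari et al., 2017). For $k$ about
$N^\alpha$ the assumption is stronger. It concerns running times
$\exp(O(N^\alpha\log N))$, where $\alpha>0$ may be as small as we like.

\begin{theorem}\label{MainPoly}
Let $a\ge1$. Consider estimators that use at most $n^a$ samples, run in
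polynomial time, and return a generator or an evaluator.
\begin{enumerate}
\item Suppose that equations of length $k$ are pseudorandom for
infinitely many even constants $k$. Then there is $c=c(a)>0$ such that
no such estimator achieves the exponent $1-c$.
\item Suppose that equations of length $2\lceil N^\alpha\rceil$ are
pseudorandom for some rational $\alpha>0$. Then there is
$c=c(a,\alpha)>0$ such that no such estimator achieves the factor
$n^{c/\log_2\log_2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge D$ be even and let $N$ be large. Put $r:=\lceil16k/D\rceil$, so
that $16\le r\le17k/D$. Then $m=O(k)$, and by (\ref{Size}) and
(\ref{Choice})
\begin{equation}\label{Budget}
d\ge8k\,,\qquad n^a\le N^{2abr}\le N^{k/16}\,.
\end{equation}
We first show that an estimator which is accurate for $G$ distinguishes
$\beta=1/2$ from $\beta=0$. Since $k$ is even, $\tau$ and $-\tau$ give the
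same equations, so we may suppose $\tau(1)=1$. Let $\sigma$ be the secret
with $\sigma_p=\tau$ for all $p$. The values of $\phi$ and all numbers
$\hat\phi_j(U)$ can be computed in time $2^{O(m)}$.

\medskip\noindent
\emph{Equations of other lengths.} Let $7k/8\le k'\le k$. Wait for an
equation whose last $k-k'$ indices all equal $1$, and delete these
indices. The result is an equation of length $k'$ and bias $\beta$. On
average this consumes at most $N^{k/8}$ of the given equations.

Now let $8k\le\ell\le m$ and $\kappa(\ell):=\lceil\ell/k\rceil$. Then
$8k/9\le\ell/\kappa(\ell)\le k$. Since $k\ge72$, we can write $\ell$ as a
sum of $\kappa(\ell)$ integers between $7k/8$ and $k$. Take equations of
these lengths, concatenate their indices and multiply their signs. We
obtain an equation of length $\ell$ and bias $\beta^{\kappa(\ell)}$.

\medskip\noindent
\emph{Samples.} Select the pair $(j,U)$ with probability
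\[
s\,2^{\kappa(|U|)}\,|\hat\phi_j(U)|\,.
\]
These numbers sum to at most $s2^mW\le1$. With the remaining probability
select nothing, and draw $R,Y_1,\dots,Y_J$ uniformly.

If $(j,U)$ is selected, then $|U|\ge d\ge8k$. Take an equation of length
$|U|$ with sign $y$, and use its indices as $(I_p)_{p\in U}$. Draw the
other indices, all $S_p$, and all $Y_{j'}$ with $j'\ne j$ uniformly. Put
\[
Y_j:=\sgn(\hat\phi_j(U))\;y\prod_{p\in U}S_p\,.
\]
Given this selection, the density of $(R,Y_1,\dots,Y_J)$ with respect to
the uniform law is
$1+\beta^{\kappa(|U|)}\sgn(\hat\phi_j(U))\,\chi_U(\omega)Y_j$. Averaged
over the selection, it equals $1$ for $\beta=0$ and
$1+s\sum_j\phi_j(\omega)Y_j$ for $\beta=1/2$.

Finally compute the gates, write each $Y_j$ into the addressed leaf, and
fill the other leaves with fair coins. This is a sample of $P_0$ if
$\beta=0$ and of $P_\sigma$ if $\beta=1/2$. By (\ref{Budget}), $n^a$
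independent samples consume on average at most $mN^{3k/16}$ equations.
By Markov's inequality, the probability of running out of equations
tends to zero as $N$ grows. We give the samples to the estimator and
receive $Q$.

\medskip\noindent
\emph{A test that does not use the secret.} The roots have $M:=(2N)^m$
possible values. For each such value $x$ and each $v\in\{\pm1\}^m$ let
\[
g_{x,v}:={\bf 1}[R=x]\;\sgn\Big(\sum_j\phi_j(v)Y_j\Big)\,,
\]
with $\sgn(0)=0$. For a nonnegative function $Q$ on $\Omega$ define
\[
\Gamma(Q):=\sum_x\,\max_v\,\sum_{{\bf x}\in\Omega}
Q({\bf x})\,g_{x,v}({\bf x})\,.
\]
This is the largest integral of a function $\sum_xg_{x,v(x)}$, and all
such functions are bounded by $1$. Consequently
$|\Gamma(Q)-\Gamma(Q')|\le\sum_{\bf x}|Q({\bf x})-Q'({\bf x})|$. By
symmetry $\Gamma(P_0)=0$. Choosing for $v(x)$ the vector $\omega$
determined by $x$ and $\sigma$, we find
\[
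\Gamma(P_\sigma)\ge s\,\E\Big|\sum_j\phi_j(\omega)Y_j\Big|
=2\,\dist(P_\sigma,P_0)\ge20\,\theta\,.
\]
If the estimator succeeds, we thus have $\Gamma(Q)\le2\theta$ for
$\beta=0$ and $\Gamma(Q)\ge18\theta$ for $\beta=1/2$.

If $Q$ is given by a generator, we estimate each of the $M2^m$ means of
the functions $g_{x,v}$ to within $\theta/M$ by sampling. Since
$1/\theta\le n$, Hoeffding's inequality shows that time $N^{O(k)}$
suffices for a total failure probability of $1/100$. This determines
$\Gamma(Q)$ to within $\theta$.

If $Q$ is given by an evaluator, we use $Q':=\min(Q,2P_0)$ in its place.
Both $P_0$ and $P_\sigma$ are at most $2P_0$, so $Q'$ is pointwise at
least as close to the true measure as $Q$. Hence $\Gamma(Q')$ obeys the
same two bounds. The integral of $g_{x,v}$ with respect to $Q'$ is
$\E[\min(Q/P_0,2)\,g_{x,v}]$, which we estimate in the same way from
samples of $P_0$.

We accept if the estimate of $\Gamma$ exceeds $10\theta$. For large $N$
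this happens with probability at least $2/3-1/50$ if $\beta=1/2$, and at
most $1/3+1/50$ if $\beta=0$. The difference exceeds $1/4$, and the total
running time is $N^{O(k)}$.

\medskip\noindent
\emph{Choice of $k$.} For the first statement let $c:=1/(8Tb)$, and
suppose that the exponent $1-c$ is achieved with constant $K$. Choose a
constant $k\ge D$ for which equations are pseudorandom and
$2^{r/2}\ge K$. By Lemma~\ref{Acc} the estimator is accurate for all
large $N$, a contradiction.

For the second statement let $k:=2\lceil N^\alpha\rceil$. By
(\ref{Size}) we have $\log_2n\le2br\nu$. For large $N$ we also have
$\log_2\log_2n\ge\log_2r\ge\alpha\nu/2$. With $c:=\alpha/(4b)$ it follows
that $n^{c/\log_2\log_2n}\le2^r$. Lemma~\ref{Acc} again gives a
contradiction.
\end{proof}

Three remarks describe the scope of Theorems~\ref{MainSQ}
and~\ref{MainPoly}.

\begin{itemize}
\item They remain true if the misfit is measured against all graphs of
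in-degree two, or all such graphs that respect a given order. This can
only decrease the misfit.

\item They remain true if the competing networks are subject to a
cut-off, with all transition probabilities at least $1/n^2$. Let each
gate err with probability $\eta/n\ge1/n^2$. This moves $P_0$ and
$\tilde P_\sigma$ by at most $\eta$, and $(2^{r+1}+1)\eta\le\theta$ still
holds.

\item The difficulty does not come from computing probabilities in the
network. There are only $TL=O(\log n)$ roots, and the rest of $G$ is a
forest. Exact inference therefore takes polynomial time.
\end{itemize}

\section{Conclusions}

For a given sparse graph, the small VC dimension guarantees an estimate
whose error is essentially three times the misfit of the graph. We have
shown that efficient methods cannot come close to this guarantee. For
statistical queries the best factor is a power of $n$. For arbitrary
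polynomial time algorithms it is at least $n^{c/\log\log n}$ under the
stronger assumption on noisy parities, and the weaker one already
excludes an error that is nearly linear in the misfit. Some restriction
on the network, such as those imposed by Cheng et al.\ (2018), is thus
necessary for their error bound.

Our constant $c$ is small and decreases with the degree of the
polynomial that bounds the cost of the estimator. We do not know whether
it can be chosen independently of this degree. The results also leave
open whether an efficient method can achieve a weaker bound that is
independent of $n$, such as the square root of the misfit, on all sparse
networks.

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alekhnovich, M. (2003) More on average case vs approximation complexity.
\emph{Proc. FOCS}.

Allen, S. R., O'Donnell, R. and Witmer, D. (2015) How to refute a random
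CSP. \emph{Proc. FOCS}.

Cheng, Y., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018) Robust
learning of fixed-structure Bayesian networks. \emph{Proc. NeurIPS}.

Cheng, Y. and Lin, H. (2021) Robust learning of fixed-structure Bayesian
networks in nearly-linear time. \emph{Proc. ICLR}.

Chickering, D. M. (1996) Learning Bayesian networks is NP-complete. In
\emph{Learning from Data: Artificial Intelligence and Statistics V}.
Springer.

Daniely, A. (2016) Complexity theoretic limitations on learning
halfspaces. \emph{Proc. STOC}.

Devroye, L. and Lugosi, G. (2001) \emph{Combinatorial Methods in Density
Estimation}. Springer.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and
Stewart, A. (2016) Robust estimators in high dimensions without the
computational intractability. \emph{Proc. FOCS}.

Diakonikolas, I., Kane, D. M. and Sun, Y. (2022) Optimal SQ lower bounds
for robustly learning discrete product distributions and Ising models.
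\emph{Proc. COLT}.

Feige, U. (2002) Relations between average case complexity and
approximation complexity. \emph{Proc. STOC}.

Feldman, V., Guzm\'an, C. and Vempala, S. (2017) Statistical query
algorithms for mean vector estimation and stochastic convex
optimization. \emph{Proc. SODA}.

Feldman, V., Perkins, W. and Vempala, S. (2015) On the complexity of
random satisfiability problems with planted solutions. \emph{Proc.
STOC}.

Janzing, D. and Herrmann, D. (2003) Reliable and efficient inference of
Bayesian networks from sparse data by statistical learning theory.
arXiv:cs/0309015.

Kearns, M. (1998) Efficient noise-tolerant learning from statistical
queries. \emph{J. ACM}, {\bf 45}, 983--1006.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E. and
Sellie, L. (1994) On the learnability of discrete distributions.
\emph{Proc. STOC}.

Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017) Sum of
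squares lower bounds for refuting any CSP. \emph{Proc. STOC}.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A. and Foster, D. J.
(2025) Computational-statistical tradeoffs at the next-token prediction
barrier: autoregressive and imitation learning under misspecification.
\emph{Proc. COLT}.

Sherstov, A. A. (2012) Strong direct product theorems for quantum
communication and query complexity. \emph{SIAM J. Comput.}, {\bf 41},
1122--1165.

\v Spalek, R. (2008) A dual polynomial for OR. arXiv:0803.4516.

Yatracos, Y. G. (1985) Rates of convergence of minimum distance
estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, {\bf 13},
768--774.

\end{document}
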